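# Learning with side observations from a noisy copy of the observation system

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial bandit problems with side observations in which the observability graph is disclosed after each round, but with errors: every entry of its adjacency matrix passes through a known noisy channel. With $d$ actions and independence numbers at most $\alpha$, the optimal regret is known to be about $\sqrt{\alpha T}$ if the graph is disclosed exactly and $\sqrt{dT}$ if it is hidden. We determine the minimax regret for every channel, up to logarithmic factors. It is $\sqrt{T\min\{d,\beta(\alpha)\}}$, where $\beta(\alpha)$ is given by a single $\chi^2$-divergence. The two kinds of error behave very differently. Missing a constant fraction of the edges leaves the rate unchanged, whereas a constant rate of spurious edges replaces $\alpha$ by $\alpha^2$. Our algorithm is efficient and needs no prior knowledge of the graphs or their independence numbers. It rests on a form of implicit exploration that never computes an observation probability. We also extend the upper and lower bounds to combinatorial semi-bandits.

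## 1 Introduction

Suppose that a recommender displays one of many news feeds to a user. Feeds overlap, so the user's clicks also tell us how some other feeds would have performed. We know exactly which extra values we have received. To weight them correctly, however, we must also know what the feeds that we did *not* display would have revealed. For that we may have to rely on automatic text matching, which overlooks some overlaps and invents others. How much of the value of the side observations survives these errors?

We study this question in the model of Kocák, Neu, Valko and Munos [10]. There are $d\ge2$ components, a known horizon $T\ge d$, and an action set $\mathcal S\subseteq\{0,1\}^d$ whose elements have at most $m\le d$ ones. An oblivious adversary chooses loss vectors $\ell_t\in[0,1]^d$ and directed graphs $G_t$ containing all self-loops. We write $A_{t,ji}=1$ if $G_t$ has the edge $j\to i$, and $\alpha_t$ for the independence number of $G_t$. In round $t$, the learner plays $V_t\in\mathcal S$ without knowing $G_t$. For each played component, it then sees the out-neighborhood of that component and the losses on it. The regret is
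$$R_T=\max_{v\in\mathcal S}\mathbb E\sum_{t=1}^T(V_t-v)^{\mathsf T}\ell_t .$$

We change only the way the rest of the graph is disclosed. A *channel* is a known pair of distributions $Q_0,Q_1$ on a finite alphabet, where every symbol is possible under at least one of them. At the end of the round, the learner receives a *report* $Y_t$ with independent entries
$$Y_{t,ji}\sim Q_{A_{t,ji}}\qquad(j\ne i).$$

Side observations were introduced by Mannor and Shamir [14] and developed by Alon et al. [1]. For an exact report, Kocák et al. [10] obtain regret $\tilde O(\sqrt{\alpha T})$ when $m=1$, and remark that their loss estimates still require the graph. Wen [17] shows that $\tilde\Theta(m\sqrt{\alpha T})$ is the worst-case rate over combinatorial action sets. Without any report, Cohen, Hazan and Koren [7] prove a lower bound of $\Omega(\sqrt{dT})$ even for bounded $\alpha$.

Other work puts noise on the observed *losses* [11], or draws the *true* graph at random, independently of the losses [8, 9, 12]. In our problem the true graph may be correlated with the losses in any way, which is what drives the lower bound of [7]. We are not aware of an earlier guarantee for noisy reports that improves on ignoring the side observations.

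To state our answer, let $Q_\theta=(1-\theta)Q_0+\theta Q_1$ and define
$$\chi(\theta)=\sum_y\frac{(Q_0(y)-Q_\theta(y))^2}{Q_\theta(y)},\qquad \beta(a)=1+\frac1{\chi(1/(2a))}\quad(a\ge1),$$
with $\beta=\infty$ if $Q_0=Q_1$. Roughly, $\beta(a)$ is the number of reported entries needed to tell an empty column of the adjacency matrix from one of density $1/(2a)$. We show that for $m=1$, $\alpha_t\le\alpha$ and $T\ge d^2$, the minimax regret is
$$\tilde\Theta\Big(\sqrt{T\min\{d,\beta(\alpha)\}}\Big).$$
The notation hides only absolute constants and powers of
$$L=\log(16dT).$$

For example, let an edge be reported with probability $\rho$, and a non-edge be reported as an edge with probability $f<\rho$, where $f\le1/2$. Direct substitution gives
$$\beta(\alpha)=\Theta\left(\frac{\alpha}{\rho-f}+\frac{f\alpha^2}{(\rho-f)^2}\right).$$
A report that drops 99% of the edges thus permits regret $\tilde O(\sqrt{\alpha T})$. A report that keeps every edge but adds 1% of the non-edges gives $\tilde\Theta(\min\{\alpha,\sqrt d\}\sqrt T)$.

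We first record the facts about channels and graphs on which the analysis relies. Here $\mathbb E_\theta$ denotes expectation under $Q_\theta$. The proof is in Appendix A.

**Lemma 1.** *Let $Q_0\neq Q_1$ and $1\le a\le a'$.*

*(i) We have $\beta(a)\ge2a$ and $\frac{a'}{2a}\beta(a)\le\beta(a')\le2(a'/a)^2\beta(a)$.*

*(ii) With $\theta=1/(2a)$, define*
$$z_a(y)=1-\frac{Q_0(y)}{(1+\chi(\theta))Q_\theta(y)},\qquad c_a=\frac{2a}{\beta(a)}\le 1 .$$
*Then $|z_a|\le1$, $\ \mathbb E_0z_a=0$, $\ \mathbb E_1z_a=c_a$, $\ \mathbb E_0z_a^2\le2/\beta(a)$ and $\mathbb E_1z_a^2\le c_a$.*

*(iii) Let $A$ be the adjacency matrix of a directed graph with all self-loops and independence number $\alpha$. Every probability vector $\pi$ satisfies $\sum_{i,j}\pi_i\pi_jA_{ji}\ge1/(2\alpha)$.*

## 2 Multi-armed bandit problems with noisy graphs

In this section the actions are the $d$ unit vectors. Exp3-IX [10] samples from a distribution $x_t$ and divides each observed loss by $o_{t,i}+\gamma_t$, where $o_{t,i}=\sum_jx_{t,j}A_{t,ji}$ and $\gamma_t>0$. Its analysis uses three properties of these estimates: they are optimistic, their average bias is small, and their average second moment is small.

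A noisy report yields an unbiased estimate of $o_{t,i}$, but taking its reciprocal destroys unbiasedness. Moreover, the noise can exceed $o_{t,i}$ for precisely those actions that are rarely observed. We obtain the three properties in another way.

### 2.1 Implicit exploration from a noisy report

We construct a weight $W_i$ for each observed loss, aiming for $\mathbb EW_i=1$. A *residual* $r_i$ tracks how much of this expectation remains to be supplied. We repeatedly draw an imaginary action $J$, favoring actions with large residuals, and use row $J$ of the report to reduce the residuals of the actions that $J$ seems to reveal. The action really played is credited with a weight whose expectation equals the expected reduction.

Imaginary draws are the idea behind geometric resampling [16]. Covering a graph by drawing from its uncovered part appears in the AlphaSample procedure of [7], which does this with real plays and stochastic losses. Here the covering must be gradual, since no single entry can be trusted. Each row must also be read at most once, since rereading it gives no fresh noise.

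Set $\varepsilon=1/(16L^3)$. The steps $k=1,2,\dots$ are divided into stages $h=0,1,\dots$. Stage $h$ has
$$n_h=\lceil L\beta(2^h)/\varepsilon\rceil$$
steps, in which we use the guess $a_k=2^h$ for the independence number. We state the procedure for general $m$.

> **Algorithm 1: noisy implicit exploration (NIX)**
>
> **Input:** the played action $V$, its mean $x$, the true rows of the played components, and the report $Y$.
>
> Set $r_i=1$ and $W_i=0$ for all $i$, and set $Z=0$.
>
> For $k=1,2,\dots$, as long as $\Phi=\sum_ix_ir_i>1/T$:
>
> 1. For every $i$, add $\dfrac{r_i}{\Phi}\Big(V_ir_i+\varepsilon c_{a_k}\sum_{j\ne i}V_jA_{ji}r_j\Big)$ to $W_i$. Add $1+m\varepsilon c_{a_k}$ to $Z$.
> 2. Draw $J$, with $\mathbb P(J=j)=x_jr_j/\Phi$.
> 3. Set $r_J\leftarrow0$, and $r_i\leftarrow r_i\,(1-\varepsilon z_{a_k}(Y_{Ji}))$ for $i\ne J$.
> 4. Set to zero every residual that exceeds $e$.
>
> **Output:** $W$ and $Z$.

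Since $W_i=0$ whenever $i$ is unobserved, the learner can compute $\hat\ell_i=W_i\ell_i$. The stopping rule and line 4 abandon some residual mass. This biases the estimates downward, as the parameter $\gamma_t$ does in Exp3-IX.

**Lemma 2.** *Let $Q_0\ne Q_1$ and fix a graph with independence number $\alpha$. Let $V$ be a random action with mean $x$, independent of $Y$. Then:*

*(a) $\mathbb EW_i\le1$ for all $i$, and $\sum_ix_i(1-\mathbb EW_i)\le2/T$;*

*(b) $\sum_ix_i\mathbb EW_i^2\le2e^2\,\mathbb EZ$;*

*(c) NIX takes at most $d$ steps, $Z\le2md$, and*
$$\mathbb EZ\le\min\{d,\,1280L^4\beta(\alpha)\}+18Lm\alpha .$$

*Proof sketch.* The expected increment of $W_i$ equals the expected decrease of $r_i$ in line 3. The step size is small enough that line 4 is rarely used, which gives (a). Since the residuals are bounded, each step adds to the second moment at most a constant multiple of what it adds to $Z$. Once $a_k\ge\alpha$, Lemma 1 shows that $\Phi$ contracts in expectation at rate $\varepsilon/\beta(a_k)$, which gives (c). The full proof is in Appendix B.

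### 2.2 Performance guarantees for Exp3-NIX

Our algorithm, Exp3-NIX, samples from $x_{t,i}\propto\exp(-\eta_t\hat L_{t-1,i})$, where $\hat L_{t-1}=\sum_{s<t}\hat\ell_s$. It then runs NIX to obtain $W_t$ and $Z_t$, and sets $\hat\ell_{t,i}=W_{t,i}\ell_{t,i}$. As in [4, 10], the learning rate is tuned to observed quantities:
$$\eta_t=\sqrt{\frac{m(1+\log d)}{2md+\sum_{s<t}Z_s}},\tag{1}$$
here with $m=1$. A round takes $O(d^2)$ time.

**Theorem 1.** *If $Q_0\ne Q_1$, the regret of Exp3-NIX satisfies*
$$R_T=O\left(L^{5/2}\sqrt{\textstyle\sum_{t=1}^T\min\{d,\beta(\alpha_t)\}}\right).$$

*Proof sketch.* By Lemma 2(a), replacing the losses by their estimates costs at most $2$ in total. By Lemma 2(b), the second-order term of exponential weights is at most $e^2\mathbb E\sum_t\eta_tZ_t$. The choice (1) and Lemma 2(c) then give the bound. See Appendix C for the full proof.

### 2.3 A matching lower bound

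**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every channel, every integer $1\le\alpha\le d$, every $T\ge d^2$ and every learner, some sequence of losses and graphs with $\alpha_t\le\alpha$ gives*
$$R_T\ge c\sqrt{T\min\{d,\ \alpha+\beta(\alpha)/L^2\}} .$$

*Proof sketch.* Following [7], we correlate the loss of the best action with its incoming edges. Our correlation must also stay hidden from a learner who reads the report. We arrange this by moment matching, a technique from functional estimation [5, 18].

In each round, every action receives a random density $\theta$ of incoming edges. The advantage of the best action is proportional to a signed mark $\xi$, chosen so that $\mathbb E[\xi\, p(\theta)]=p(0)$ for all polynomials $p$ of low degree. To the learner, the advantage then seems to occur only when no other action reveals the best one. On about $\beta(\alpha)/L^2$ actions, the report is too weak to expose the terms of higher degree. The full proof is in Appendix D.

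**Corollary 1.** *For $T\ge d^2$ and independence numbers at most $\alpha$, the minimax regret is $\tilde\Theta(\sqrt{T\min\{d,\beta(\alpha)\}})$, uniformly over all channels. For a fixed channel there are exactly three cases, with constants depending on the channel:*

| Channel | Minimax regret |
|---|---|
| Some symbol certifies an edge: $Q_0(y)=0<Q_1(y)$ | $\tilde\Theta(\sqrt{\alpha T})$ |
| No symbol certifies an edge, but $Q_0\ne Q_1$ | $\tilde\Theta(\min\{\alpha,\sqrt d\}\sqrt T)$ |
| $Q_0=Q_1$ | $\tilde\Theta(\sqrt{dT})$ |

*Proof.* Combine Theorems 1 and 2, using Exp3 [3] when $Q_0=Q_1$. The three cases follow from
$$\chi(\theta)=\theta\sum_{y:Q_0(y)=0}Q_1(y)+\theta^2\sum_{y:Q_0(y)>0}\frac{(Q_1(y)-Q_0(y))^2}{Q_\theta(y)}.\qquad\square$$

## 3 Combinatorial semi-bandit problems with noisy graphs

For a general action set, we combine NIX with entropic regularization over the convex hull, as in [2, 13]. With the learning rate (1), the algorithm Comb-NIX computes
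$$x_t=\operatorname*{arg\,min}_{x\in\operatorname{conv}\mathcal S}\Big\{\eta_t\,x^{\mathsf T}\hat L_{t-1}+\sum_i(x_i\log x_i-x_i)\Big\},$$
plays any random action with mean $x_t$, and estimates the losses by NIX. Beyond the optimization and the sampling, a round takes $O(md^2)$ time.

**Theorem 3.** *If $Q_0\ne Q_1$, then for every action set the regret of Comb-NIX satisfies*
$$R_T=O\left(L^{5/2}\sqrt{m\textstyle\sum_{t=1}^T\big(m\alpha_t+\min\{d,\beta(\alpha_t)\}\big)}\right).$$

The term due to noise carries one factor of $m$ fewer than the noiseless term. The next result shows that both terms are needed.

**Theorem 4.** *Let $d\ge2m$, $T\ge d^2$, and let $1\le\alpha\le d$ be an integer. There is an action set on which every learner suffers, for some sequence with $\alpha_t\le\alpha$,*
$$R_T\ge c\sqrt{mT\min\{d,\ m\alpha+B/L^2\}},$$
*where $c>0$ is an absolute constant. Here $B=\beta(\alpha)$ if $m=1$ or $\alpha\ge14400\,mL$. In the remaining case, provided $Q_0\ne Q_1$, the bound holds with $B=\beta(\alpha)/\beta(1)$.*

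The proofs are in Appendices C and D. Ignoring the side observations gives regret $\tilde O(\sqrt{mdT})$, as noted in Appendix C, so we obtain the following.

**Corollary 2.** *Fix a channel with $Q_0\ne Q_1$. For $d\ge2m$ and $T\ge d^2$, the minimax regret on the worst action set is*
$$\tilde\Theta\Big(\sqrt{mT\min\{d,\ m\alpha+\beta(\alpha)\}}\Big).$$

In particular, a constant rate of spurious edges no longer affects the worst-case rate once $m\ge\alpha$.

**Conclusion.** An exact copy of the observation system is not necessary for learning from side observations. Any fixed informative channel gives regret with only logarithmic dependence on $d$, and one divergence measures its price. Our bounds match up to logarithmic factors, except for a further factor $\sqrt{\beta(1)}$ in the last case of Theorem 4. We have assumed independent errors and a known channel, and leave the relaxation of these assumptions open.

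## A Proof of Lemma 1

(i) Let $\theta=1/(2a)$ and $\theta'=1/(2a')$. We have $1+\chi(\theta)=\sum_yQ_0^2/Q_\theta\le1/(1-\theta)$, so $\beta(a)\ge1/\theta=2a$.

Next, $\chi(\theta)=\theta^2\sum_y(Q_1-Q_0)^2/Q_\theta$ and $(\theta'/\theta)Q_\theta\le Q_{\theta'}\le2Q_\theta$. Hence
$$\frac{a'}a\,(\beta(a)-1)\le\beta(a')-1\le2\Big(\frac{a'}a\Big)^2(\beta(a)-1).$$
Both comparisons follow, using $\beta(a)-1\ge\beta(a)/2$.

(ii) The function $g=1-z_a$ takes values in $[0,2]$. It satisfies $\mathbb E_0g=1$ and $\mathbb E_\theta g=\mathbb E_\theta g^2=1/(1+\chi(\theta))$. Thus $\mathbb E_0z_a=0$ and $\mathbb E_\theta z_a=\mathbb E_\theta z_a^2=1/\beta(a)$. Expanding $\mathbb E_\theta=(1-\theta)\mathbb E_0+\theta\mathbb E_1$ gives the remaining claims.

(iii) Let $\bar A_{ij}=\max\{A_{ij},A_{ji}\}$. This is the adjacency matrix, with unit diagonal, of an undirected graph with independence number $\alpha$. The Motzkin–Straus theorem [15] states that the minimum of $\pi^{\mathsf T}\bar A\pi$ over probability vectors is $1/\alpha$. Now use $\bar A_{ij}\le A_{ij}+A_{ji}$. $\square$

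## B Full proof of Lemma 2

Each step sets a positive residual to zero, and zero residuals remain zero. So the number of steps $K$ is at most $d$, no row of $Y$ is read twice, and $Z\le d(1+m)\le2md$.

Let $r_k$ and $\Phi_k$ be the values at the start of step $k$. Let $X_{k,i}\ge0$ be the increment of $W_i$ in that step, and let $\tilde r_{k+1}\ge r_{k+1}$ be the residuals between lines 3 and 4. Put $\tilde r_1=r_1$. For $k>K$, put $X_k=0$ and $\tilde r_{k+1}=r_{k+1}=r_k$.

Let $\mathcal H_k$ be generated by the indices drawn and the rows of $Y$ read before step $k$. The event $\{k\le K\}$ belongs to $\mathcal H_k$, and $V$ is independent of the entire residual process. On $\{k\le K\}$, write
$$\pi_j=x_jr_{k,j}/\Phi_k,\qquad b_{ii}=1,\qquad b_{ji}=\varepsilon c_{a_k}A_{ji}\quad(j\ne i).$$
The row drawn at step $k$ has not been read before, so Lemma 1(ii) gives
$$\mathbb E[X_{k,i}\mid\mathcal H_k]=r_{k,i}\sum_j\pi_jb_{ji}=r_{k,i}-\mathbb E[\tilde r_{k+1,i}\mid\mathcal H_k].\tag{2}$$
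Summing over steps,
$$\mathbb E\Big[\sum_{l\ge k}X_{l,i}\,\Big|\,\mathcal H_k\Big]=r_{k,i}-\mathbb E\Big[r_{K+1,i}+\sum_{l\ge k}(\tilde r_{l+1,i}-r_{l+1,i})\,\Big|\,\mathcal H_k\Big]\le r_{k,i}.\tag{3}$$

**Part (a).** Taking $k=1$ in (3) gives $\mathbb EW_i\le1$. Line 4 affects component $i$ at most once and then removes at most $2e$. Since $\Phi_{K+1}\le1/T$,
$$\sum_ix_i(1-\mathbb EW_i)\le\frac1T+2e\sum_ix_i\,\mathbb P\Big(\max_k\tilde r_{k,i}>e\Big).\tag{4}$$

For $|z|\le1$, the inequality $2L\varepsilon\le1$ implies
$$(1-\varepsilon z)^{2L}\le e^{-2L\varepsilon z}\le1-2L\varepsilon z+4L^2\varepsilon^2z^2 .$$
Take $z=z_{a_k}$. By Lemma 1(ii), the right side has mean at most $1$ under $Q_1$ and at most $g_k=\exp(8L^2\varepsilon^2/\beta(a_k))$ under $Q_0$. Hence $\tilde r_{k,i}^{2L}/\prod_{l<k}g_l$ is a nonnegative supermartingale starting at $1$.

We have $2^{h+1}\le n_h\le2L\beta(2^h)/\varepsilon$. The first $d$ steps therefore lie in at most $\lceil\log_2d\rceil\le L$ stages, and
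$$\prod_{l\le d}g_l\le\exp\big(L\cdot8L^2\varepsilon^2\cdot2L/\varepsilon\big)=e^{L}.$$
By the maximal inequality, each probability in (4) is at most $e^{L-2L}=1/(16dT)$. So (4) is at most $2/T$.

**Part (b).** Since $r_{k,j}\le e$ and $V$ has at most $m$ ones, on $\{k\le K\}$ we have the $\mathcal H_k$-measurable bound
$$X_{k,i}\le e(1+m\varepsilon c_{a_k})\,r_{k,i}/\Phi_k .$$
Use it for the first factor in $W_i^2\le2\sum_kX_{k,i}\sum_{l\ge k}X_{l,i}$, and use (3) for the second. This yields
$$\sum_ix_i\mathbb EW_i^2\le2e\,\mathbb E\sum_{k\le K}(1+m\varepsilon c_{a_k})\frac{\sum_ix_ir_{k,i}^2}{\Phi_k}\le2e^2\,\mathbb EZ .$$

**Part (c).** We have $b_{ji}\ge\varepsilon c_{a_k}A_{ji}$ for all $i,j$. By (2) and Lemma 1(iii), on $\{k\le K\}$,
$$\mathbb E[\Phi_{k+1}\mid\mathcal H_k]\le\Phi_k\Big(1-\sum_{i,j}\pi_i\pi_jb_{ji}\Big)\le\Phi_k\Big(1-\frac{\varepsilon a_k}{\alpha\,\beta(a_k)}\Big).$$
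Choose $h^*$ with $\alpha\le2^{h^*}<2\alpha$. The sequence $\mathbb E[\Phi_k\mathbf 1\{k\le K\}]$ starts at no more than $m$ and never increases. It shrinks by a factor of at least $e^{L}$ during each stage $h\ge h^*$. By Markov's inequality, for $l\ge1$, stage $h^*+l$ is entered with probability at most $mTe^{-lL}\le16^{-l}$. Lemma 1(i) now gives
$$\mathbb EK\le\frac{2L}\varepsilon\,\beta(2^{h^*})\Big(\sum_{h\le h^*}2\cdot2^{h-h^*}+\sum_{l\ge1}2\cdot4^l\,16^{-l}\Big)\le\frac{2L}\varepsilon\cdot8\beta(\alpha)\cdot5=1280L^4\beta(\alpha).$$

Stage $h$ contributes at most $4L2^h$ to $\sum_{k\le K}\varepsilon c_{a_k}$. The expectation of this sum is therefore at most $4L2^{h^*}(2+1/7)\le18L\alpha$. Since $Z=K+m\sum_{k\le K}\varepsilon c_{a_k}$, the proof is complete. $\square$

## C Full proof of Theorems 1 and 3

Exp3-NIX is Comb-NIX on the unit vectors, and $\alpha_t\le\min\{d,\beta(\alpha_t)\}$. It thus suffices to prove Theorem 3. We omit from the sums any component that belongs to no action. All others have $x_{t,i}>0$.

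Let $D=m(1+\log d)$ and $\Psi(x)=D+\sum_i(x_i\log x_i-x_i)$, so that $0\le\Psi\le D$ on $\operatorname{conv}\mathcal S$. Put $\eta_{T+1}=\eta_T$ and
$$U_t=\min_{x\in\operatorname{conv}\mathcal S}\{x^{\mathsf T}\hat L_{t-1}+\Psi(x)/\eta_t\}.$$
Let $B_\Psi$ be the Bregman divergence of $\Psi$. The optimality of $x_t$, the inequality $\eta_{t+1}\le\eta_t$ and the nonnegativity of $\hat\ell_t$ give
$$U_{t+1}-U_t\ge\min_{x\ge0}\Big\{x^{\mathsf T}\hat\ell_t+\frac{B_\Psi(x,x_t)}{\eta_t}\Big\}=\sum_ix_{t,i}\frac{1-e^{-\eta_t\hat\ell_{t,i}}}{\eta_t}\ge x_t^{\mathsf T}\hat\ell_t-\frac{\eta_t}2\sum_ix_{t,i}\hat\ell_{t,i}^2 .$$
For every $v\in\mathcal S$ we have $U_1\ge0$ and $U_{T+1}\le v^{\mathsf T}\hat L_T+D/\eta_T$. Therefore
$$\sum_t(x_t-v)^{\mathsf T}\hat\ell_t\le\frac D{\eta_T}+\sum_t\frac{\eta_t}2\sum_ix_{t,i}\hat\ell_{t,i}^2.\tag{5}$$

Apply Lemma 2(a) and (b) conditionally on the past, which determines $x_t$ and $\eta_t$. We get
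$$R_T\le2+\mathbb E\Big[\frac D{\eta_T}+e^2\sum_t\eta_tZ_t\Big].$$
Since $Z_t\le2md$, we have $\eta_t\le\sqrt{D/\sum_{s\le t}Z_s}$. For nonnegative numbers, $\sum_tZ_t/\sqrt{\sum_{s\le t}Z_s}\le2\sqrt{\sum_tZ_t}$ [4, Lemma 3.5]. Jensen's inequality then gives
$$R_T\le2+16\sqrt{D\Big(2md+\sum_t\mathbb EZ_t\Big)} .$$
Theorem 3 follows from Lemma 2(c), together with $D\le mL$ and $d\le T\le\sum_t\alpha_t$. $\square$

Using $W_{t,i}=V_{t,i}/x_{t,i}$ and a constant learning rate in (5) gives the usual semi-bandit bound $\sqrt{2DdT}$, which is used in Corollary 2.

## D Full proof of Theorems 2 and 4

### D.1 A mark that is hard to detect

Fix an integer $n\ge2$ and a number $\theta^\circ>0$. Let $M=\lceil\log_{64}n\rceil$, and for $s=0,\dots,M$ define
$$\theta^{(s)}=\frac{2\theta^\circ}3\Big(1+\frac sM\Big),\qquad\lambda_s=\prod_{s'\ne s}\frac{M+s'}{s'-s}.$$
These are the Lagrange weights for extrapolation to zero: $\sum_s\lambda_sp(\theta^{(s)})=p(0)$ whenever $\deg p\le M$. Also $|\lambda_s|\le\binom{2M}M\binom Ms$, so
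$$\Lambda=\sum_s|\lambda_s|\le8^M\le8\sqrt n .$$

Define a random pair $(\theta,\xi)$ as follows. With probability $1/2$ it equals $(\theta^\circ,0)$. With probability $|\lambda_s|/(2\Lambda)$ it equals $(\theta^{(s)},2\Lambda\operatorname{sign}\lambda_s)$. Then
$$\theta\in\big[\tfrac23\theta^\circ,\tfrac43\theta^\circ\big],\qquad\mathbb E\xi=1,\qquad|\xi|\le16\sqrt n .$$

Suppose that, given $(\theta,\xi)$, we observe independent finite-valued variables $\omega_j$. Assume that their laws $P^j_\theta$ depend only on $\theta$ and are affine in $\theta$ on this interval. Extend them affinely to signed measures $P_0^j$, and write $P_\theta=\bigotimes_jP^j_\theta$. A value that is impossible at the interior point $\theta^\circ$ has mass zero for every $\theta$, so we discard such values. Set
$$u_j=\frac{P_0^j(\omega_j)}{P^j_{\theta^\circ}(\omega_j)}-1,\qquad\sigma_j=\mathbb E_{P_{\theta^\circ}}u_j^2 .$$
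Note that $\sum_\omega P_0(\omega)^2/P_{\theta^\circ}(\omega)=\prod_j(1+\sigma_j)$.

**Lemma 3.** *Suppose that every $\sigma_j\le5$, and that after omitting at most one index the $\sigma_j$ sum to at most $1/600$. Then every set $E$ of outcomes satisfies*
$$\mathbb E\Big[\mathbf 1\{\omega\in E\}\,\mathbb E[\xi\mid\omega]^2\Big]\le4\sum_{\omega\in E}\frac{P_0(\omega)^2}{P_{\theta^\circ}(\omega)}+\frac{68}n .$$

*Proof.* The marginal law of $\omega$ is at least $P_{\theta^\circ}/2$. Hence the left side is at most $2\mathbb E_{P_{\theta^\circ}}[\mathbf 1_EH^2]$, where $H=\sum_s\lambda_sP_{\theta^{(s)}}/P_{\theta^\circ}$.

For a set $C$ of indices, write $u_C=\prod_{j\in C}u_j$. Since the laws are affine,
$$\frac{P_\theta}{P_{\theta^\circ}}=\prod_j\Big(1+\big(1-\tfrac\theta{\theta^\circ}\big)u_j\Big)=\sum_C\big(1-\tfrac\theta{\theta^\circ}\big)^{|C|}u_C .$$
Extrapolation is exact for $|C|\le M$, so
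$$H=\frac{P_0}{P_{\theta^\circ}}+\sum_{|C|>M}\gamma_Cu_C,\qquad|\gamma_C|\le8^M3^{-M-1}+1\le3^M .$$
Under $P_{\theta^\circ}$, the $u_j$ are independent and centered, so the $u_C$ are orthogonal. The last sum therefore has second moment at most
$$9^M\sum_{|C|>M}\prod_{j\in C}\sigma_j\le\frac{9^M}{600^{M+1}}\prod_j(1+600\sigma_j)\le64^{-M}\cdot6e\le\frac{17}n .$$
Conclude with $(a+b)^2\le2a^2+2b^2$. $\square$

### D.2 The environments

Take $m$ groups of $q\ge2$ *main* components each, and put $n=mq\le d$. Add the $d-n$ *spare* components to the first group. An action selects one component from each group. For $m=1$, this is the action set of Section 2.

Spare components have loss $1$. They are revealed by every component and reveal no main component, so they do not increase the independence number.

Rounds are independent. In each round, every main component $i$ receives an independent pair $(\theta_i,\xi_i)$ as in D.1. Given these pairs, the edges among main components are drawn in one of two ways.

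* **Sparse construction**, for $\alpha\ge14400\,mL$. Let $a_0=\alpha/(6L)$ and $\theta^\circ=1/(2a_0)$, and require $n\le N:=\beta(a_0)/2400$. The entries $A_{ji}$, $j\ne i$, are independent Bernoulli variables with means $\theta_i$.
* **Dense construction**, for $m=1$. Let $\theta^\circ=3/4$, so that $\theta_i\in[1/2,1]$, and require $n\le N:=\beta(1)/5400$. Independently for each unordered pair, $(A_{ji},A_{ij})$ equals $(0,1)$, $(1,0)$ or $(1,1)$, with respective probabilities $1-\theta_i$, $1-\theta_j$ and $\theta_i+\theta_j-1$. The independence number is always $1$.

Before the game, one main component in each group is *planted*, uniformly and independently. Given the pairs, the losses of the main components are independent Bernoulli variables, independent of the edges and the report. A planted component $i$ has mean $1/2-\Delta\xi_i$, and the others have mean $1/2$. We take
$$\Delta=\frac1{64}\sqrt{q/T}.$$
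Since $T\ge d^2$, we have $|\Delta\xi_i|\le1/4$.

### D.3 The information in one round

**Lemma 4.** *Fix an action $v$, a main component $i$, and the planted components of the groups not containing $i$. Let $\mu_0$ be the law of one round's feedback when nothing is planted in the group of $i$, and $\mu_i$ its law when $i$ is planted. In both constructions,*
$$\mathrm{KL}(\mu_0\|\mu_i)\le3\Delta^2(5v_i+70/n).$$

*Proof.* We give the learner additional information, which can only increase the divergence. Reveal the pairs and losses of all components other than $i$, and all entries of $A$ and $Y$ not involving $i$. These variables are independent of $(\theta_i,\xi_i)$, and we condition on them.

For each main $j\ne i$, also reveal a variable $\omega_j$ specified below. In each case, $\omega$ determines the event $E$ that $\ell_i$ is observed. The rest of the feedback, apart from $\ell_i$, can be simulated from the revealed variables using fresh randomness.

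The revealed variables have the same law in both environments. Given them, $\ell_i$ has mean $1/2$ in the first and $1/2-\Delta\mathbb E[\xi_i\mid\omega]$ in the second. For $|w|\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-w)\big)=-\tfrac12\log(1-4w^2)\le3w^2 .$$
It therefore suffices to check the hypothesis of Lemma 3 and to prove
$$4\sum_{\omega\in E}P_0(\omega)^2/P_{\theta^\circ}(\omega)\le5v_i+2/n.\tag{6}$$

*Sparse construction.* Take $\omega_j=A_{ji}$ if $v_j=1$, and $\omega_j=Y_{ji}$ otherwise. In the first case $\sigma_j=\theta^\circ/(1-\theta^\circ)\le1/a_0$. In the second case $\sigma_j=\chi(\theta^\circ)\le2/\beta(a_0)$. Thus
$$\sum_j\sigma_j\le\frac m{a_0}+\frac{2n}{\beta(a_0)}\le\frac1{600}.$$
If $v_i=0$, the event $E$ requires $A_{ji}=1$ for some played $j$, so $P_0$ vanishes on $E$. If $v_i=1$, the left side of (6) is at most $4e^{1/600}\le5$.

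*Dense construction.* Let $I$ be the played component, and put
$$\delta=\sum_y\frac{(Q_0(y)-Q_1(y))^2}{Q_0(y)+Q_1(y)}=2\chi(1/2)\le\frac4{\beta(1)}\le\frac1{1350n}.$$
For $j\ne I$, take $\omega_j=(Y_{ji},A_{ij})$. Its law is
$$P^j_\theta(y,0)=(1-\theta_j)Q_1(y),\qquad P^j_\theta(y,1)=(1-\theta)Q_0(y)+(\theta+\theta_j-1)Q_1(y).$$
The difference $P_0^j-P^j_{\theta^\circ}$ vanishes at $(y,0)$ and equals $\frac34(Q_0(y)-Q_1(y))$ at $(y,1)$. Also $P^j_{\theta^\circ}(y,1)\ge\frac14(Q_0(y)+Q_1(y))$. So $\sigma_j\le9\delta/4$, and these $\sigma_j$ sum to at most $1/600$.

If $I=i$, this gives (6) as before. If $I$ is spare, $E$ is empty. Otherwise take $\omega_I=(A_{Ii},Y_{iI})$, whose law is
$$P^I_\theta(0,y)=(1-\theta)Q_1(y),\qquad P^I_\theta(1,y)=(1-\theta_I)Q_0(y)+(\theta+\theta_I-1)Q_1(y).$$
Here $P^I_0(1,y)=(1-\theta_I)(Q_0(y)-Q_1(y))$ and $P^I_{\theta^\circ}(1,y)\ge\frac12(1-\theta_I)(Q_0(y)+Q_1(y))$. Therefore
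$$\sum_y\frac{P^I_0(1,y)^2}{P^I_{\theta^\circ}(1,y)}\le\delta,\qquad\sum_y\frac{P^I_0(0,y)^2}{P^I_{\theta^\circ}(0,y)}=4 .$$
It follows that $\sigma_I\le3+\delta\le5$, so Lemma 3 applies with $I$ as the omitted index. Since $E=\{A_{Ii}=1\}$, the left side of (6) is at most $4\delta e^{1/600}\le2/n$. $\square$

### D.4 From information to regret

Fix a group and the planted components of all other groups. Let $\mathbb P_0$ be the law of the interaction with nothing planted in this group, and $\mathbb P_i$ its law with $i$ planted. One component of the group is played per round. By the chain rule and Lemma 4,
$$\frac1q\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le3\Delta^2T\Big(\frac5q+\frac{70}n\Big)\le\frac{225}{4096}<\frac18 .$$
Let $T_i$ count the plays of $i$. Pinsker's and Jensen's inequalities give
$$\frac1q\sum_i\mathbb E_{\mathbb P_i}T_i\le\frac Tq+\frac T4\le\frac{3T}4 .$$

The action is chosen independently of the current round's draws, and $\mathbb E\xi_i=1$. Each play of an unplanted component therefore costs at least $\Delta$ in expectation. Summing over groups, the expected regret against the planted action is at least $m\Delta T/4=\sqrt{mnT}/256$.

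In the sparse construction, every $\theta_i\ge2L/\alpha$. A given set of $\alpha+1$ main components is thus independent with probability at most $e^{-2L(\alpha+1)}$. The probability that some $\alpha_t$ exceeds $\alpha$ is at most
$$T(ne^{-2L})^{\alpha+1}\le\frac1{512T}.$$
This event contributes at most $m/512$ to the expected regret. In either construction, some deterministic sequence with all $\alpha_t\le\alpha$ consequently has
$$R_T\ge\sqrt{mnT}/512.\tag{7}$$

### D.5 Choice of parameters

First we recall the noiseless bound (see also [17]). Take $q'=\max\{2,\min\{\alpha,\lfloor d/m\rfloor\}\}$ disjoint actions of size $m$, with a common loss within each action. The remaining components are spare, and for $m=1$ they may be played but are useless. Let the graph on these actions consist of $q'$ disjoint cliques if $\alpha\ge2$, and of one clique if $\alpha=1$.

The graph is fixed, so the report carries no information about the losses. The problem is a $q'$-armed bandit, or a two-expert problem, with losses scaled by $m$. Their standard $\Omega(\sqrt{q'T})$ lower bounds for $T\ge q'$ [3, 6] give
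$$R_T=\Omega\Big(\sqrt{mT\min\{d,m\alpha\}}\Big).\tag{8}$$

In (7) we choose $q=\lfloor\min\{d,N\}/m\rfloor$. If $N\ge2m$, then $q\ge2$ and $n\ge\min\{d,N\}/2$. There are three cases.

* If $\alpha\ge14400\,mL$, use the sparse construction. By Lemma 1(i), $N\ge a_0/1200\ge2m$ and $N=\Omega(\beta(\alpha)/L^2)$.
* If $m=1$ and $\alpha<14400L$, use the dense construction. By Lemma 1(i), $\beta(1)\ge\beta(\alpha)/(2\alpha^2)$, so again $N=\Omega(\beta(\alpha)/L^2)$. If $N<2$, the desired bound already follows from (8).
* In the remaining case, $\beta(\alpha)/\beta(1)\le2\alpha^2=O(Lm\alpha)$, so (8) suffices.

When $Q_0=Q_1$, the first two cases apply with $N=\infty$. Taking the larger of the applicable bounds (7) and (8) proves Theorem 4, and the case $m=1$ is Theorem 2. $\square$
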